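# How Many Lineages Can the Kelly Strategy Withstand? A Zipf Lower Bound for Competitive Bet-Hedging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tal and Tran showed that the Kelly strategy is the equilibrium, at every time horizon, of a contest between two bet-hedging lineages with uniformly random founder sizes. We determine how far this extends when the largest of $m$ lineages wins. We assume static strategies, an invertible fitness matrix, a Kelly strategy that uses every phenotype, and no extinction threshold. In i.i.d. environments with uniform founder sizes the limit is four: Kelly can be an equilibrium among four lineages, but five or more have no pure symmetric equilibrium. For an arbitrary law of the founder size $U$, under a mild non-resonance condition that cannot be dropped, Kelly is an equilibrium for all large $m$ only if $P(U>x)\ge c/x$ for large $x$. This excludes every law with finite mean. Under the same condition, the least value of $E[U^2]/E[U]^2$ that supports Kelly for all $m\le M$ has order $M/\log^2M$. Finally, for founder laws with tail index $\alpha$, in i.i.d. or Markov environments with positive transition probabilities, we find the limit of all equilibria, including mixed and asymmetric ones, as $m$ and the horizon grow. The rescaled strategies are Gaussian around Kelly, with covariance given by reverse water-filling at level $1/\alpha$.

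*Keywords: bet-hedging, Kelly gambling, competitive optimality, Nash equilibrium, founder size, heavy tails.*

## 1. Introduction

> "The race is not to the swift, nor the battle to the strong … but time and chance happeneth to them all." – Ecclesiastes 9:11

The log-optimal strategy of Kelly (1956) is the usual prediction for how a lineage should divide itself among phenotypes in a fluctuating environment. Its classical justification concerns the infinitely long run. A finite-horizon justification goes back to Bell and Cover (1980, 1988): once initial capital is suitably randomized, log-optimal play solves a contest between two investors.

Tal and Tran (2020) brought this argument to biology, where the randomization is the chance size of a lineage's founding population. They showed that Kelly is the strict equilibrium between two lineages at every horizon. (The payoff formula in their proof is that of founder sizes uniform on $(0,b)$.) Contests among more lineages, and Markovian environments, were left for future work.

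The biological reading raises a question that the financial one does not. An investor can tailor a lottery to the number of rivals. A founder distribution is set by dispersal or by a bottleneck, and the same distribution must serve however many lineages arrive. Is there a founder law that makes Kelly invariant with the number of competitors, as it is with the horizon?

Here we show that any such law has a tail at least as heavy as Zipf's $1/x$. The bound is quantitative, has an absolute constant, and is attained up to that constant. We then describe the equilibria that take the place of Kelly in large contests over long horizons.

### 1.1 Background: the full fitness matrix model

There are $k\ge2$ environments and $k$ phenotypes, with a nonnegative invertible fitness matrix $O=[o_{ij}]$. Environment $i$ has probability $p_i>0$. The environments $e_1,e_2,\dots$ are i.i.d., except in Section 2.5 and Appendix E. A strategy is a probability vector $f$ over phenotypes, fixed in time. Its growth factor and growth rate are
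$$W_n(f)=\prod_{t=1}^n(Of)_{e_t},\qquad G(f)=\sum_i p_i\log (Of)_i .$$
We work throughout in the bet-hedging region, where the Kelly strategy $f^*=\arg\max G$ has all coordinates positive.

The first-order conditions are $\sum_ip_io_{ij}/(Of^*)_i=1$ for every $j$. Hence the affine map $s(f)_i=(Of)_i/(Of^*)_i-1$ identifies the strategies with a convex neighborhood of $0$ in
$$\mathcal H=\Big\{s\in\mathbb R^k:\sum_ip_is_i=0\Big\}.$$
Growth relative to Kelly is
$$R_n(f)=\frac{W_n(f)}{W_n(f^*)}=\prod_{t=1}^n\big(1+s(f)_{e_t}\big),\tag{1}$$
and in i.i.d. environments $E[R_n(f)]=1$. A departure from Kelly is therefore a fair gamble against it.

## 2. Methods

### 2.1 The game among $m$ lineages

Lineages $1,\dots,m$ choose strategies $f^1,\dots,f^m$. They then receive i.i.d. founder sizes $U_1,\dots,U_m\in(0,\infty)$, independent of the environment, and grow through the same environmental sequence. The payoff of lineage $i$ is the probability that $U_iW_n(f^i)$ is the largest final size, with ties broken uniformly. For $m=2$ this is the maximal-growth game of Tal and Tran without extinction. We say that *Kelly is an equilibrium* if $(f^*,\dots,f^*)$ is a Nash equilibrium.

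Let $Q$ be the left-continuous quantile function of $\log U$, and put
$$q(m)=e^{Q(1-1/m)},\qquad r(u)=1/Q'(u).$$
Thus $q(m)$ is the founder size reached by one lineage in $m$. Since $Q$ is monotone, $r$ is defined almost everywhere, with values in $(0,\infty]$.

Our finite-horizon lower bounds use a non-resonance condition:

**(N)** *Either $np\notin\mathbb Z^k$, or $\log U$ has a bounded density.*

For every founder law, (N) holds at $n=1$ and at one or more of any two consecutive horizons. The bounds therefore apply to every equilibrium that is invariant with the horizon.

### 2.2 Why a third competitor matters

Suppose one lineage raises or lowers its log size by $y$, with equal probability. It loses the lead if it was ahead by less than $y$. It gains the lead if it was behind the leader by less than $y$. The gain from second place cancels the loss exactly, and the gain from third place and below is left over. Kelly survives only if the loss of logarithmic growth outweighs this surplus.

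Under (N), this comparison shows that a Kelly equilibrium among $m\ge3$ lineages requires
$$(m-2)\int_0^1r(u)^2u^{m-3}\,du\ \le\ 2\int_0^1r(u)\,u^{m-2}\,du\ <\ \infty\tag{2}$$
(Appendix A). The fitness matrix, the environmental probabilities and the horizon do not appear in Eq. (2).

For founder sizes uniform on any interval, Eq. (2) forces $m\le4$. With five or more lineages there is no pure symmetric equilibrium at all, at any horizon. The value four is attained in an example (Appendix B).

### 2.3 A lower bound for every founder law

One might hope to repair this by changing the founder law. Suppose that, under (N), Kelly is an equilibrium for each $m$ with $\ell<m\le M$, where $\ell\ge2$. Our main result (Appendix C) is that
$$\frac{q(M)}{q(\ell)}\ \ge\ \frac1{750}\cdot\frac M\ell .\tag{3}$$
In particular, if Kelly is an equilibrium for all large $m$, then
$$\liminf_{x\to\infty}\,xP(U>x)>0,\qquad\text{and so}\qquad E[U]=\infty.\tag{4}$$
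This is the exact threshold. With $P(U>x)=x^{-\alpha}$ for $x\ge1$, Kelly is an equilibrium for every $m$ if $\alpha\le1$, and for no $m\ge3$ if $\alpha>1$ (Appendix B).

### 2.4 A founder law that meets the bound

For each $M$ we construct a law supported in $[1,40M]$ under which Kelly is a strict equilibrium for all $2\le m\le M$. The same law works at every horizon and in every model of Section 1.1 (Appendix D). It satisfies $q(M)/q(\ell)\le2M/\ell$, so only the constant in Eq. (3) can be improved.

The two results also determine how much variability is needed. Among laws of finite variance that support Kelly, under (N), for all $m\le M$,
$$\frac{M}{751^2(1+\log M)^2}\ \le\ \inf\frac{E[U^2]}{E[U]^2}\ \le\ \frac{60M}{\log^2(20M)}\qquad(M\ge3).\tag{5}$$

### 2.5 The equilibria that replace Kelly

We now let the environment be a stationary Markov chain with positive transition probabilities and stationary law $p$. This includes the i.i.d. case, and $f^*$ is still the best static strategy for long-run growth.

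Give $\mathcal H$ the inner product $\langle a,a'\rangle=\sum_ip_ia_ia_i'$, and let $N_i$ count the occurrences of environment $i$ up to time $n$. By the Markov chain central limit theorem,
$$Z_n=\sqrt n\,\Big(\frac{N_i}{np_i}-1\Big)_{i\le k}\ \Rightarrow\ Z\sim\mathcal N(0,\Sigma)\quad\text{on }\mathcal H .$$
Positivity of the transitions makes $\Sigma$ nonsingular. In the i.i.d. case $\Sigma=\mathrm{Id}$.

Write $\bar F(x)=P(U>x)$, and let $x_F\le\infty$ be the upper endpoint of $U$. The founder law has *tail index* $\alpha\in(0,\infty)$ if $\bar F(x)/\bar F(x/K)\to K^{-\alpha}$ as $x\to\infty$, for all $K>1$. It has tail index $\infty$ if it is continuous and this ratio tends to $0$ as $x\uparrow x_F$. Uniform, exponential and log-normal laws have index $\infty$.

Let $m,n\to\infty$ at any relative rate, and take any Nash equilibria, pure or mixed, symmetric or not. The strategy $f$ of a randomly chosen lineage then satisfies
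$$\sqrt n\,s(f)\ \Rightarrow\ \mathcal N\big(0,(\Sigma-\alpha^{-1}\mathrm{Id})_+\big),\tag{6}$$
where the subscript replaces negative eigenvalues by zero (Appendix E). Let $\lambda_1,\dots,\lambda_{k-1}$ be the eigenvalues of $\Sigma$, and let $\xi_j$ be independent standard normals. The expected log growth given up over the horizon satisfies
$$n\big(G(f^*)-G(f)\big)\ \Rightarrow\ \frac12\sum_{j=1}^{k-1}\Big(\lambda_j-\frac1\alpha\Big)_+\xi_j^2 .\tag{7}$$

Equilibrium strategies thus approach Kelly, but the accumulated loss vanishes in distribution only when $\alpha\max_j\lambda_j\le1$. In i.i.d. environments this is the Zipf threshold again, and with uniform founders the limiting loss is $\frac12\chi^2_{k-1}$. For two environments with lag-one autocorrelation $\rho$, we have $\lambda_1=(1+\rho)/(1-\rho)$. In a persistent environment even a Zipf tail is therefore too light.

## 3. Discussion

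### 3.1 Competitive optimality after Bell and Cover

Garivaltis (2018, 2019) extends the Bell–Cover game to continuous time, and Ramdas (2026) extends it to testing by betting. These are two-player results, for which the surplus described in Section 2.2 is zero.

When $M$ contestants design their own fair gambles, the equilibrium distribution function is $(x/M)^{1/(M-1)}$ on $[0,M]$ (Seel and Strack, 2013). Used as a founder law, it supports Kelly for all $m\le M$ by Bell and Cover's argument. However, its ratio $q(M)/q(2)$ is exponential in $M$, and $E[U^2]/E[U]^2\sim M/2$. Our results show that the optimal orders are $M$ and $M/\log^2M$. The sufficiency proofs below use Bell and Cover's device of bounding the payoff by a linear function of the wealth ratio.

### 3.2 Other contests with many players

It is known in spatial competition and voting that enough noise can hold competitors at a common central position. See de Palma et al. (1985) and Schofield (2007) for logit noise, and Rosenthal (2018) for three parties with randomly perceived positions. Eq. (2) is a second-order condition of the kind used by Schofield, obtained here without specifying the noise law or assuming it smooth. Ryvkin and Drugov (2020) relate tournament effort to the hazard rate of the noise, and the integral on the right of Eq. (2) is proportional to their marginal probability of winning. The step from these conditions to a sharp bound over all laws, Eq. (3), appears to be new.

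In large contests without noise, players' positions tend to reproduce the distribution of the target (Osborne and Pitchik, 1986; Ottaviani and Sørensen, 2006; Frongillo et al., 2026). The case $\alpha=\infty$ of Eq. (6) is an analogue of those results. For finite $\alpha$, the limit is the output law in Gaussian rate-distortion theory, obtained by reverse water-filling (Cover and Thomas, 2006, Chapter 10). The same eigenvalue threshold governs the first split in the clustering method of Rose et al. (1990). What we add is that all equilibria of the lineage game converge to this law, with the water level set by the founder tail.

## 4. Conclusion

For two lineages, a uniform founder size makes Kelly competitively optimal at every horizon. This conclusion cannot be extended to all numbers of lineages under any founder law of finite mean, and under the uniform law it always fails from five lineages on. The corresponding questions for the minimal-time payoff and for positive extinction thresholds are not treated here.

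## Appendix A. A necessary condition for the Kelly equilibrium

**Proposition 1.** *Let environments be i.i.d., let $m\ge3$, and assume (N). If Kelly is an equilibrium, then Eq. (2) holds.*

*Proof.* Constants in this proof may depend on the game and on the founder law.

*Step 1: a rank identity.* Let $X_i=\log U_i$, with order statistics $X_{(1)}\ge\dots\ge X_{(m)}$. Let $\psi(y)$ be the probability that $X_1+y$ wins against $X_2,\dots,X_m$. Put
$$\chi(y)=m\psi(y)-1,\qquad A_j(y)=P\big(X_{(1)}-X_{(j)}\le y\big).$$
The function $\chi$ is nondecreasing, and $\chi(0)=0$. By symmetry, $m\psi(\pm y)$ is the expected number of lineages that would win if they alone were shifted by $\pm y$. Hence, for all $y>0$ outside a countable set,
$$\chi(y)=\sum_{j=2}^mA_j(y),\qquad \chi(-y)=-A_2(y),\qquad\chi(y)+\chi(-y)\ge A_3(y).\tag{8}$$
By monotonicity and the right-continuity of $A_2$, we also have $|\chi(\pm y)|\le mA_2(y)$ for every $y>0$.

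Represent the $X_i$ as images under $Q$ of independent uniform variables. Let $\Delta_y(u)$ be the Lebesgue measure of $\{v\in(u,1):Q(v)\le Q(u)+y\}$. Conditioning on the $j$-th largest uniform variable gives
$$A_j(y)=m\binom{m-1}{j-1}\int_0^1\Delta_y(u)^{j-1}u^{m-j}\,du.\tag{9}$$
In particular $A_2\le C\sqrt{A_3}$, by the Cauchy–Schwarz inequality. Also $\Delta_y(u)/y\to r(u)$ as $y\downarrow0$, wherever $Q$ is differentiable.

*Step 2: averaging small deviations.* Choose $s\in\mathcal H\setminus\{0\}$, and put $S=\sum_{t\le n}s_{e_t}$ and $T=\sum_{t\le n}s_{e_t}^2$. Then $E[S]=0$ and $E[S^2]=E[T]>0$.

If $np\notin\mathbb Z^k$, no count vector $(N_i)$ is proportional to $p$. Each equation $\sum_iN_is_i=0$ then defines a proper subspace of $\mathcal H$. In this case we choose $s$ outside these finitely many subspaces, so that $S$ never vanishes.

For small $|\epsilon|$, the point $\epsilon s$ is a strategy, with log growth ratio
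$$Y_\epsilon=\sum_{t\le n}\log(1+\epsilon s_{e_t})=\epsilon S-\tfrac12\epsilon^2T+O(|\epsilon|^3).$$
Let $\mathrm{Av}_\delta$ denote the average over $\epsilon\in[-\delta,\delta]$. For small $\delta$, equilibrium implies
$$E\,\mathrm{Av}_\delta\,\chi(Y_\epsilon)\le0.\tag{10}$$
On an environmental sequence with $S\neq0$, the substitution $\epsilon'=Y_\epsilon/S$ has Jacobian $1+O(\delta)$ and moves the endpoints $\pm\delta$ by $O(\delta^2)$. So every locally bounded measurable function $\eta$ satisfies
$$\big|\mathrm{Av}_\delta\big[\eta(Y_\epsilon)-\eta(\epsilon S)\big]\big|\le C\delta\sup_{|y|\le C\delta}|\eta(y)|.\tag{11}$$

*Step 3: equilibrium forces regularity.* We claim that $A_3(y)=O(y^2)$. If $\log U$ has a bounded density, then $\Delta_y\le Cy$, and Eq. (9) proves the claim.

Otherwise $c=\frac12\min|S|>0$. Eq. (8), followed by Eqs. (10) and (11) with $\eta=\chi$, gives
$$\tfrac14A_3(c\delta)\le E\,\mathrm{Av}_\delta\,\chi(\epsilon S)\le C\delta A_2(C\delta)\le C'\delta\sqrt{A_3(C\delta)} .$$
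Thus there are $K>1$, $C_1$ and $y_0>0$ such that $\kappa(y)=A_3(y)/y^2$ satisfies
$$\kappa(y)\le C_1\sqrt{\kappa(Ky)}\qquad(0<y\le y_0).$$
On $[y_0,\infty)$ we have $\kappa\le y_0^{-2}$. Induction over the intervals $[K^{-j}y_0,\infty)$ gives $\kappa\le\max(y_0^{-2},C_1^2)$ everywhere, as claimed.

*Step 4: the limit.* By Step 3, the functions $\Delta_y/y$ are bounded in $L^2(u^{m-3}du)$, and hence uniformly integrable. Eq. (9) and Fatou's lemma give, as $y\downarrow0$,
$$\frac{A_2(y)}y\to c_2:=m(m-1)\int_0^1r\,u^{m-2}du,\qquad \liminf\frac{A_3(y)}{y^2}\ge c_3:=m\binom{m-1}2\int_0^1r^2u^{m-3}du,$$
with both constants finite. Since $A_j\le A_3$ for $j\ge3$, Eq. (8) and monotonicity give $\chi(y)=c_2y+\eta(y)$ with $\eta(y)=o(|y|)$.

We have $\mathrm{Av}_\delta[\eta(Y_\epsilon)-\eta(\epsilon S)]=o(\delta^2)$. When $S\ne0$ this follows from Eq. (11). When $S=0$ it holds because $Y_\epsilon=O(\delta^2)$. Moreover $\eta(y)+\eta(-y)\ge A_3(y)$ for almost every $y>0$. Therefore
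$$E\,\mathrm{Av}_\delta\,\chi(Y_\epsilon)\ge\frac{\delta^2}6\big(c_3E[S^2]-c_2E[T]\big)+o(\delta^2).$$
By Eq. (10), $c_3\le c_2$, which is Eq. (2). ∎

**Remark 1.** If $\log U$ has a bounded density, Kelly is the only candidate for a pure symmetric equilibrium. In that case Step 4 gives $\psi'(0)=c_2/m>0$ without using equilibrium. Suppose all lineages play $g\ne f^*$. If $Og$ has positive entries, moving toward $f^*$ raises the payoff at rate $n\psi'(0)$ times the directional derivative of $G$, which is positive by concavity. If $Og$ has a zero entry, a small step toward $f^*$ wins outright whenever that environment occurs, and changes the payoff by $o(1)$ otherwise.

## Appendix B. Uniform and Pareto founder sizes

Let $\phi_m(x)$ be the probability that a lineage with growth ratio $x\ge0$ wins against $m-1$ Kelly lineages. The payoff of a deviation $f$ is $E[\phi_m(R_n(f))]$.

**Proposition 2.** *Let environments be i.i.d.*

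*(i) If $U$ is uniform on $(b_0,b)$ with $b_0\ge0$, and $m\ge5$, there is no pure symmetric equilibrium at any horizon.*

*(ii) If $U$ is uniform on $(0,b)$, $k=2$, $p=(\frac12,\frac12)$ and $n=2$, Kelly is a strict equilibrium for $m=2,3,4$.*

*(iii) If $P(U>x)=x^{-\alpha}$ for $x\ge1$, then for any $m\ge3$ and any horizon, Kelly is an equilibrium if and only if $\alpha\le1$.*

*Proof.* In all three cases $\log U$ has a bounded density.

(i) Here $r(u)=u+b_0/(b-b_0)\ge u$. The left side of Eq. (2) is then at least $(m-2)\int r\,u^{m-2}du$, so Eq. (2) fails for $m\ge5$. Apply Proposition 1 and Remark 1.

(ii) We have $\phi_m(x)=x^{m-1}/m$ for $x\le1$, and $\phi_m(x)=1-\frac{m-1}{mx}$ for $x\ge1$. Equivalently,
$$\phi_m(x)=\frac1m+\frac{m-1}m\big(x-1+d_m(x)\big),\qquad d_m(x)=\begin{cases}\int_x^1(1-w^{m-2})\,dw,&x\le1,\\ -(x-1)^2/x,&x\ge1.\end{cases}$$
Since $E[R_2]=1$ and $d_m$ is nondecreasing in $m$, it suffices to show $E[d_4(R_2)]<0$. For a deviation, $R_2$ takes the values $(1+\epsilon)^2$, $1-\epsilon^2$, $(1-\epsilon)^2$ with probabilities $\frac14,\frac12,\frac14$, for some $0<\epsilon\le1$. Using $d_4(x)=(1-x)^2(2+x)/3$ for $x\le1$, we obtain
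$$E[d_4(R_2)]=-\frac{\epsilon^3\big[8(1-\epsilon^2)^2+\epsilon(10-8\epsilon^2+\epsilon^4)\big]}{12(1+\epsilon)^2}<0 .$$

(iii) Here $r(u)=\alpha(1-u)$, and Eq. (2) reduces to $\alpha^2\le\alpha$. Conversely, for $\alpha\le1$ the function $\phi_m(x)=E\min\{1,(x/\max_{j\ge2}U_j)^\alpha\}$ is concave. Jensen's inequality bounds the payoff of every deviation by $\phi_m(1)=1/m$. ∎

## Appendix C. The Zipf lower bound

**Proposition 3.** *Fix a founder law and integers $2\le\ell<M$. Suppose that for each $\ell<m\le M$, Kelly is an equilibrium of some $m$-lineage game with i.i.d. environments that satisfies (N). The fitness matrix, probabilities and horizon may depend on $m$. Then Eq. (3) holds. If the hypothesis holds for all $m>\ell$, then Eq. (4) holds.*

*Proof.* Since $q$ is nondecreasing, we may assume $M>6\ell$. Put $t=1-u$ and $h(t)=r(1-t)/t$. A Zipf tail corresponds to $h=1$.

Let $\tau_j$ be the time of the $j$-th success in independent trials with success probability $t$. Then
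$$P(\tau_2=m)=(m-1)t^2u^{m-2},\qquad P(\tau_3=m)=\binom{m-1}2t^3u^{m-3}.$$
Multiply Eq. (2) by $(m-1)/2$ and sum over $\ell<m\le M$. With $\beta(t)=P(\ell<\tau_2\le M)$ and $\gamma(t)=P(\ell<\tau_3\le M)$, this gives
$$\int_0^1\big(\gamma h^2-\beta h\big)\frac{dt}t\le0,\tag{12}$$
where both terms are integrable.

Let $I=[6/M,1/\ell]$. An increment of a nondecreasing function is at least the integral of its derivative. Adding Eq. (12) to this inequality for $Q$ yields
$$\log\frac{q(M)}{q(\ell)}\ \ge\ \int_I\frac1h\frac{dt}t\ \ge\ \int_I\Big(\frac1h+\gamma h^2-\beta h\Big)\frac{dt}t+\int_{(0,1)\setminus I}\big(\gamma h^2-\beta h\big)\frac{dt}t.\tag{13}$$

On $I$, we use $1/h\ge2-h$ and $\beta\le1$ to get
$$\frac1h+\gamma h^2-\beta h\ \ge\ 2-2h+\gamma h^2\ \ge\ 2-\frac1\gamma .$$
Markov's inequality for $\tau_3>M$ and a union bound for $\tau_3\le\ell$ give, on $I$,
$$1-\gamma\le\frac3{Mt}+\frac{(\ell t)^3}6\le\frac23 .$$
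Hence $2-1/\gamma\ge1-3(1-\gamma)$. The first integral on the right of Eq. (13) is therefore at least $\log\frac M{6\ell}-\frac32-\frac16$.

Outside $I$, we use $\gamma h^2-\beta h\ge-\beta^2/(4\gamma)$. By the Cauchy–Schwarz inequality,
$$\frac{\beta^2}{4\gamma}\le\sum_{m=\ell+1}^M\frac{P(\tau_2=m)^2}{4P(\tau_3=m)}=\sum_{m=\ell+1}^M\frac{m-1}{2(m-2)}\,tu^{m-1}\le u^\ell-u^M\le\min\{Mt,\,e^{-\ell t}\}.$$
The integral of this bound against $dt/t$ is at most $1+\log6$ over $(0,6/M)$, and at most $1/e$ over $(1/\ell,1)$. Altogether,
$$\log\frac{q(M)}{q(\ell)}\ge\log\frac M\ell-\log36-\frac83-\frac1e>\log\frac M{750\,\ell}.$$

If the hypothesis holds for all $m>\ell$, then $q(M)\ge cM$ for some $c>0$ and all $M>\ell$. Since $P(U\ge q(M))\ge1/M$, Eq. (4) follows. ∎

**Corollary 1.** *If the hypothesis of Proposition 3 holds with $\ell=2$, and $E[U^2]<\infty$, then $E[U^2]/E[U]^2\ge M/\big(751(1+\log M)\big)^2$.*

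*Proof.* Split $E[U]=\int_0^1e^{Q(1-t)}dt$ at the points $1/m$, for $2\le m\le M$. Use the Cauchy–Schwarz inequality on $(0,1/M)$, and $q(m)\le750\,m\,q(M)/M$ elsewhere:
$$E[U]\le\sqrt{\frac{E[U^2]}M}+\sum_{m=2}^M\frac{q(m)}{m(m-1)}\le\sqrt{\frac{E[U^2]}M}+750(1+\log M)\frac{q(M)}M .$$
Finally $q(M)^2/M\le E[U^2]$, so $q(M)/M\le\sqrt{E[U^2]/M}$. ∎

**Remark 2.** Condition (N) cannot be dropped. Take $n=2$, $p=(\frac12,\frac12)$, $o_{11}=o_{22}=1.02$ and $o_{12}=o_{21}=0.98$. Let $U=1.1^j$ with probability $w_j=\frac13(\frac23)^j$, for $j\ge0$. This law has finite mean.

Every deviation has $R_2\in(1/1.1,\,1.1)$, so it affects only ties. It wins them with probability $\frac14$ and loses them otherwise. If $K$ counts the founders tied for the largest size, the change in payoff is
$$\frac{E[K-1]-3P(K\ge2)}{4m}.$$
With $F_j=w_0+\dots+w_j$,
$$P(K=2)\ge\binom m2\sum_jw_{j+1}^2F_j^{m-2}=\frac49E\binom K2\ge\frac49E[K-1].$$
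The change is therefore negative, and Kelly is an equilibrium at this horizon for every $m$.

## Appendix D. A bounded founder law that attains the lower bound

**Proposition 4.** *Let $M\ge2$ and $\theta=1/(40M)$, and let $b$ solve $b-1+\log b=40M$. Define*
$$P(U>x)=\theta\Big(\frac bx-1+\log\frac bx\Big),\qquad1\le x\le b .$$
*In i.i.d. environments, Kelly is then a strict equilibrium for every $2\le m\le M$ and every horizon. Moreover $b\le40M$, $q(M)/q(\ell)\le2M/\ell$ for $2\le\ell\le M$, and $E[U^2]/E[U]^2\le60M/\log^2(20M)$.*

*Proof.* The variable $\zeta=b/U$ has distribution function $H(z)=\theta(z-1+\log z)$ on $[1,b]$. For all $z\ge0$ we have $H(z)\le\theta(z-1+\log z)_+$. If $\zeta_*$ is the minimum of $m-1$ independent copies of $\zeta$, then $\phi_m(x)=E[H(x\zeta_*)]$. Consequently
$$\phi_m(x)-\frac1m-\theta E[\zeta_*+1]\,(x-1)\ \le\ \theta\,E[D(x,\zeta_*)],\tag{14}$$
where, for $z\ge1$,
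$$D(x,z)=\begin{cases}2-x-xz-\log z,&xz\le1,\\ 1-x+\log x,&xz\ge1.\end{cases}$$

We show that the right side of Eq. (14) is negative for $x\ne1$. For $x>1$ this is clear. For $x<1$, note that $D$ is continuous and nonincreasing in $z$, and that
$$P(\zeta_*\le z)\le MH(z)\le\frac{z-1}{20}.$$
Thus $\zeta_*$ is stochastically larger than a uniform variable on $[1,21]$, and
$$20\,E[D(x,\zeta_*)]\le\Phi(x):=\int_1^{21}D(x,z)\,dz .$$
For $0\le x\le1/21$,
$$\Phi(x)\le\int_1^{21}(2-\log z)\,dz=60-21\log21<0 .$$
On $[1/21,1]$, differentiation gives
$$\Phi'(x)=\frac{3(1-x)(13x-1)}{2x^2}.$$
So $\Phi$ first decreases and then increases strictly to $\Phi(1)=0$. Hence $\Phi<0$ on $[0,1)$.

For $f\ne f^*$, the ratio $R_n(f)$ has mean one and is not constant. Substituting it in Eq. (14) and taking expectations gives a payoff below $1/m$.

For $1\le m\le M$, the solution $z_m$ of $H(z_m)=1/m$ in $[1,b]$ lies in $[20M/m,\,40M/m]$. Since $b=z_1$ and $q(m)=b/z_m$ for $m\ge2$, the bounds on $b$ and on the quantiles follow. Finally, $\zeta$ has density $\theta(1+1/z)$. Thus $E[\zeta^{-1}]\ge\theta\log b$ and $E[\zeta^{-2}]\le\frac32\theta$, which gives the moment bound. ∎

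Corollary 1 and Proposition 4 together prove Eq. (5).

## Appendix E. The limit of all equilibria

**Proposition 5.** *Fix a model with Markov environments as in Section 2.5, and a founder law of tail index $\alpha\in(0,\infty]$. Consider a sequence of games with $m,n\to\infty$. In each, let the lineages use independent mixed strategies $\sigma_1,\dots,\sigma_m$, and suppose that the largest gain from a unilateral deviation is $o(1/m)$. If $f$ has law $\frac1m\sum_i\sigma_i$, then Eqs. (6) and (7) hold.*

Exact mixed equilibria exist, for instance, whenever $O$ has positive entries and the founder law is continuous. The payoffs are then continuous on compact strategy sets, so Glicksberg's (1952) theorem applies.

*Proof.* Label strategies by $a=\sqrt n\,s(f)$. Regard the $\sigma_i$ as laws on $\mathcal H$, and let $\pi_m$ be their average. The feasible labels form convex sets that increase to $\mathcal H$. Put $R_n(a)=0$ for infeasible $a$.

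Payoffs depend on the environment only through $Z_n$. By Skorokhod's representation theorem we may therefore assume that $Z_n\to Z$ almost surely, with founder sizes and strategy draws independent of these variables.

Taylor expansion of $\log R_n(a)=\sum_iN_i\log(1+a_i/\sqrt n)$ shows that $R_n$ converges locally uniformly to
$$L_Z(a)=\exp\big(\langle a,Z\rangle-\tfrac12|a|^2\big).$$
On the feasible set, $\log R_n$ is concave and vanishes at $0$. A negative upper bound for it on a large sphere therefore persists outside the sphere. Hence, almost surely,
$$\sup_{a\in\mathcal H}|R_n(a)-L_Z(a)|\to0.\tag{15}$$
Also $n(G(f^*)-G(f))\to\frac12|a|^2$ locally uniformly, so Eq. (7) follows from Eq. (6).

Draw $a^i\sim\sigma_i$, and put
$$V_i=U_iR_n(a^i),\qquad B=\max_jV_j,\qquad B_i=\max_{j\ne i}V_j .$$
For fixed $a$ and large $n$, lineage $i$ earns at least $E[\bar F(B_i/R_n(a))]$ by deviating to $a$. The payoffs sum to one, so
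$$m\,E\big[\bar F(B/R_n(a))\big]\le\sum_iE\big[\bar F(B_i/R_n(a))\big]\le1+o(1).\tag{16}$$

**The case $\alpha<\infty$.** By regular variation, choose $b_m\to\infty$ with $m\bar F(b_mx)\to x^{-\alpha}$ for all $x>0$. Pass to a subsequence along which $\pi_m$ converges vaguely to a measure $\pi$ of mass at most one. Set $g_\pi(z)=\int L_z(a)^\alpha\,\pi(da)$.

For fixed $x>0$, monotonicity shows that $m\bar F(b_mx/w)\to(w/x)^\alpha$ uniformly over bounded $w\ge0$, where the value at $w=0$ is zero. Conditionally on the environment, Eq. (15) then gives
$$\sum_jP(V_j>b_mx)\to x^{-\alpha}g_\pi(Z),\qquad\max_jP(V_j>b_mx)\to0.$$
The $V_j$ are conditionally independent, so $P(B\le b_mx)\to\exp(-x^{-\alpha}g_\pi(Z))$. Hence $m\bar F(B/R_n(a))$ converges in conditional law to $L_Z(a)^\alpha/g_\pi(Z)$ times a standard exponential variable. The limit is $+\infty$ if $\pi=0$. Fatou's lemma and Eq. (16) give $\pi\ne0$ and
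$$E\big[L_Z(a)^\alpha/g_\pi(Z)\big]\le1\qquad\text{for all }a\in\mathcal H.\tag{17}$$

The measure $\pi_*=\mathcal N(0,(\Sigma-\alpha^{-1}\mathrm{Id})_+)$ also satisfies Eq. (17). Indeed, the expectation factors along an orthonormal eigenbasis of $\Sigma$, and each factor is at most one:

- In a direction with eigenvalue $\lambda\ge1/\alpha$, the ratio is the $\mathcal N(a,1/\alpha)$ density divided by the $\mathcal N(0,\lambda)$ density. Its expectation is $1$.
- In a direction with $\lambda<1/\alpha$, the denominator is $1$. The expectation is $\exp(\frac12\alpha a^2(\alpha\lambda-1))\le1$.

Integrate Eq. (17) for $\pi$ against $\pi_*$, and Eq. (17) for $\pi_*$ against $\pi$. This gives
$$E\Big[\frac{g_{\pi_*}(Z)}{g_\pi(Z)}+\frac{g_\pi(Z)}{g_{\pi_*}(Z)}\Big]\le2 .$$
Since $\Sigma$ is nonsingular, $g_\pi=g_{\pi_*}$ Lebesgue-almost everywhere. Now $e^{-\alpha|z|^2/2}g_\pi(z)$ is the convolution of $\pi$ with a Gaussian kernel, so Fourier transformation gives $\pi=\pi_*$. Every vague limit point is thus the probability measure $\pi_*$, which proves Eq. (6).

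**The case $\alpha=\infty$.** Let $J$ be the winner and $B^{(2)}$ the second largest of the $V_j$. Put $\Lambda_n=\sup_aR_n(a)$, so that $\Lambda_n\to\Lambda=e^{|Z|^2/2}$. We use the following consequence of the tightness of $Z$: a suitable deterministic finite set $\mathcal A\subset\mathcal H$ makes $\max_{a\in\mathcal A}L_Z(a)/\Lambda$ as close to $1$ as we wish, with probability as close to $1$ as we wish.

*(a) The two leaders have extreme founder sizes.* Let $0<x_0<x_1<x_F$. For each fixed $a$, Eq. (16) gives
$$P\big(B\le x_1R_n(a)\big)\le\frac{1+o(1)}{m\bar F(x_1)}\to0 .$$
Applying this on a finite set $\mathcal A$ shows that $P(B\le x_0\Lambda_n)\to0$. In particular $P(U_J\le x_0)\to0$.

Take $x_0$ large enough that $\bar F(x_0)\le\frac12$. Given the environment, the events $\{V_j>x_0\Lambda_n\}$ are independent, with probabilities at most $\frac12$. If $\nu$ is the conditional probability that none occurs, then exactly one occurs with conditional probability at most $2\nu\log(1/\nu)$. Since $E[\nu]\to0$, we get $P(B^{(2)}\le x_0\Lambda_n)\to0$. Letting $x_0\uparrow x_F$ gives
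$$E\big[\bar F(B^{(2)}/\Lambda_n)\big]\to0.\tag{18}$$

*(b) The winner's strategy is nearly the best in hindsight.* Fix $a$ and $K>1$, and put
$$\omega(x_0)=\sup_{x_0\le x<x_F}\frac{\bar F(x)}{\bar F(x/K)}.$$
The event $\{J=i,\ U_i>x_0,\ R_n(a)\ge KR_n(a^i)\}$ forces $U_i\ge\max\{x_0,\,KB_i/R_n(a)\}$. Since the founder law is continuous, its probability is at most $\omega(x_0)\,E[\bar F(B_i/R_n(a))]$.

Sum over $i$, use Eq. (16) and (a), and let $x_0\uparrow x_F$, so that $\omega(x_0)\to0$. We obtain $P\big(R_n(a)\ge KR_n(a^J)\big)\to0$. Using finite sets $\mathcal A$ and Eq. (15), we conclude that
$$L_Z(a^J)/\Lambda=e^{-|a^J-Z|^2/2}\to1\quad\text{in probability.}$$
Thus $a^J\Rightarrow\mathcal N(0,\Sigma)$.

*(c) The winner's strategy is distributed like that of a typical lineage.* Let $\mu_i$ be the supremum of the payoffs available to lineage $i$. Then $1\le\sum_i\mu_i\le1+o(1)$, and the law of $a^J$ is bounded above by the measure $\sum_i\mu_i\sigma_i$.

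Let $\mu=\sup_aP(U'R_n(a)>B)$, where $U'$ is a fresh founder size. Clearly $\mu\le\mu_i$ for all $i$. Let $V_i'$ be a fresh copy of $V_i$ in the same environment, and let $w_i$ be the probability that $V_i>B_i$ given the environment and $B_i$. Then
$$m\mu\ \ge\ \sum_iP(V_i'>B_i\ge V_i)=\sum_iE[w_i]-\sum_iE[w_i^2].$$
By continuity of the founder law and (a), the first sum is $P(B>0)\to1$. The second sum equals $\sum_iE[w_i\mathbf 1\{V_i>B_i\}]$. This is at most $E[\bar F(B^{(2)}/\Lambda_n)]$, which tends to zero by Eq. (18).

Hence $\min_i\mu_i\ge(1-o(1))/m$, and so $\sum_i|\mu_i-1/m|\to0$. The law of $a^J$ is therefore within $o(1)$ of $\pi_m$ in total variation. Together with (b), this proves Eq. (6). ∎
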